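\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\Jdx}{\mathcal{J}}
\newcommand{\Kdx}{\mathcal{K}}
\newcommand{\ctI}{\mathcal{T}_{\Idx}}
\newcommand{\ctJ}{\mathcal{T}_{\Jdx}}
\newcommand{\ctK}{\mathcal{T}_{\Kdx}}
\newcommand{\ctIJ}{\mathcal{T}_{\Idx\times\Jdx}}
\newcommand{\ctJK}{\mathcal{T}_{\Jdx\times\Kdx}}
\newcommand{\ctIK}{\mathcal{T}_{\Idx\times\Kdx}}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\newcommand{\Cpc}{C_{\mathrm{pc}}}
\newcommand{\Crk}{C_{\mathrm{rk}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\chil}{chil}
\DeclareMathOperator{\level}{level}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
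\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of block-relative error control for the
  multiplication of $\mathcal{H}^2$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\mathcal{H}^2$-matrices describe the dense matrices associated with
non-local operators by low-rank blocks with nested bases.
B\"orm has shown that, under standard assumptions, the product of two
$n$-dimensional $\mathcal{H}^2$-matrices of rank $k$ can be approximated in
$\mathcal{O}(nk^2\log n)$ operations by an $\mathcal{H}^2$-matrix with
adaptive bases, with a prescribed relative accuracy in every block.
His construction passes through accumulators, basis trees, a coarsening
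step and a recompression.

We give a short, self-contained proof in the same setting:
the cluster trees have logarithmic depth, bounded branching and leaves of
size $\mathcal{O}(k)$, the block trees are sparse, and the multiplication
splits each prescribed block into a bounded number of pieces.
A telescoping identity provides every block of the product exactly, and one
traversal of each cluster tree provides the new bases.
We also prove that the new ranks are $\mathcal{O}(k)$ for every tolerance,
so the complexity bound needs no assumption on the ranks of the result.
\end{abstract}

\section{Introduction}

Integral operators and solution operators of elliptic differential equations
are non-local, and their discretizations are dense matrices.
The \emph{fast multipole method} \cite{GR87} and \emph{hierarchical matrices}
\cite{H99,GH03} make these matrices tractable by approximating suitable
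blocks with low rank.
In an \emph{$\mathcal{H}^2$-matrix} \cite{HKS00,BH02,B10}, the blocks share
nested bases, and $\mathcal{O}(nk)$ coefficients suffice for dimension $n$
and local rank $k$.

Inversion, factorization and the evaluation of matrix functions all rest on
the matrix multiplication.
For hierarchical matrices, D\"olz, Harbrecht and Multerer \cite{DHM18}
control its error by representing each block of the product exactly and
truncating it only once.

For $\mathcal{H}^2$-matrices, one also has to find new nested bases.
If these are given, the best approximation of the product can be computed in
linear complexity \cite{B06}.
Adaptive bases are obtained by local low-rank updates in \cite{BR14}, and by
changing the bases during the multiplication in \cite{MJ19}.
The product can also be written exactly in \emph{induced bases} on a refined
block structure \cite[Section~7.8]{B10}.
The algorithm of \cite{B23} first compresses these bases and then coarsens
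the structure.
It has linear complexity if the resulting ranks are low, and its second phase
has block-relative error control.

B\"orm's algorithm in \cite{B24} controls the error of each block relative to
the corresponding block of the \emph{exact} product and takes
$\mathcal{O}(nk^2\log n)$ operations.
It collects sub-products in \emph{accumulators}, stores these in
\emph{basis trees} with their own arithmetic, merges blocks by repeated
truncations, and converts the outcome into an $\mathcal{H}^2$-matrix.
The two approximation stages have separate error analyses.

This article gives a simpler proof of that result.
Since \cite{B24} does not collect it in a formal statement, we do so in
Theorem~\ref{th:main}, with the assumptions spelled out:
cluster trees of logarithmic depth with bounded branching and small leaves,
sparse block trees, and a bounded number of pieces per prescribed block.
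The proof rests on three observations.
\begin{itemize}
\item Removing the leaf blocks of both factors level by level makes the
  product telescope. This gives its blocks exactly, and ordinary matrices
  are efficient enough to store them. Basis trees are not needed.
\item The same splitting bounds the rank of each relevant block row of the
  product by $\mathcal{O}(k)$. Blocks can therefore be merged without
  truncation, and the new ranks are under control, a point that \cite{B24}
  leaves implicit.
\item If we truncate while descending the cluster tree and project while
  returning, the entire error analysis is one short induction.
\end{itemize}

Several ingredients have predecessors.
Lemma~\ref{le:telescope} is a level-wise form of the semi-uniform
representation held by the accumulators of \cite[Section~3]{B24}, and the
space in the proof of Lemma~\ref{le:rank} is the range of the induced basis.
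Level-wise telescoping decompositions of a single matrix appear, e.g., in
\cite{Y26}.
The geometric weights are those of \cite[Section~6.8]{B10} and \cite{B24}.
Truncation from the root towards the leaves is known for hierarchical tensors
\cite{G10} and for HSS matrices \cite{X12}, and truncated weight matrices are
used in \cite{BH23}.
We rely on none of these results and prove everything we need.

Section~\ref{se:h2} fixes notation and assumptions.
Section~\ref{se:product} computes the exact blocks of the product and bounds
their ranks.
Section~\ref{se:bases} constructs the new bases and proves the theorem.

\section{\texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}
\label{se:h2}

We use the structures of \cite{B24}.
Transposition is denoted by $*$, the spectral norm by $\|\cdot\|_2$, and the
restriction of a matrix $M$ to the rows in a set $\hat t$ by $M|_{\hat t}$.
The level of a node in a tree is its distance from the root.

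\begin{definition}[Cluster tree]
A \emph{cluster tree} $\ctI$ for a finite set $\Idx$ is a finite rooted tree
whose nodes $t$, the \emph{clusters}, carry non-empty sets
$\hat t\subseteq\Idx$.
The root carries $\Idx$, and for each non-leaf cluster $t$, the sets of its
children $t'\in\chil(t)$ form a partition of $\hat t$.
\end{definition}

\begin{definition}[Block tree]
A \emph{block tree} $\ctIJ$ is a rooted tree of pairs
$(t,s)\in\ctI\times\ctJ$, the \emph{blocks}, starting with the pair of the
roots.
In a non-leaf block $(t,s)$, at least one cluster is not a leaf.
Its children are all pairs $(t',s')$, where $t'$ runs through $\chil(t)$, or
equals $t$ if $t$ is a leaf, and likewise for $s'$.
Each leaf block is either \emph{admissible} or \emph{inadmissible}, and
inadmissible leaves consist of two leaf clusters.
\end{definition}

The sets $\hat t\times\hat s$ of the leaf blocks form a partition of
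$\Idx\times\Jdx$.
For $b=(t,s)$ we abbreviate $G|_b:=G|_{\hat t\times\hat s}$.

\begin{definition}[Cluster basis]
A \emph{cluster basis} is a family of matrices
$V_t\in\bbbr^{\hat t\times k_t}$, $t\in\ctI$, with
$V_t|_{\hat t'}=V_{t'}E_{t'}$ for all $t'\in\chil(t)$.
It is stored by the \emph{transfer matrices} $E_{t'}$ and the matrices $V_t$
of the leaves.
The numbers $k_t\geq0$ are its \emph{ranks}, and it is \emph{isometric} if
$V_t^*V_t=I$ for all $t$.
\end{definition}

\begin{definition}[$\mathcal{H}^2$-matrix]
A matrix $G\in\bbbr^{\Idx\times\Jdx}$ is an \emph{$\mathcal{H}^2$-matrix} for
$\ctIJ$ with row basis $V$ and column basis $W$ if
\begin{equation}\label{eq:vsw}
  G|_{\hat t\times\hat s}=V_tS_{ts}W_s^*
\end{equation}
for all admissible leaves $(t,s)$.
It is stored by the bases, the \emph{coupling matrices} $S_{ts}$, and the
submatrices of the inadmissible leaves.
\end{definition}

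From now on, $X$ is an $\mathcal{H}^2$-matrix for $\ctIJ$ with bases
$V_X,W_X$, and $Y$ is an $\mathcal{H}^2$-matrix for $\ctJK$ with bases
$V_Y,W_Y$.
We want to approximate $Z:=XY$ on a prescribed block tree $\ctIK$.
Let $n:=\max\{|\Idx|,|\Jdx|,|\Kdx|\}$, and let $p$ be the largest level in the
three cluster trees.
We make the standard assumptions:
\begin{itemize}
\item[(A1)] Each cluster has at most $\sigma\geq1$ children. The sizes of the
  leaf clusters and the ranks of the four given bases are at most $k$.
\item[(A2)] In each of the three block trees, a cluster is the first component
  of at most $\Csp$ blocks and the second component of at most $\Csp$ blocks.
\end{itemize}
Leaves of size $\mathcal{O}(k)$ are covered by enlarging $k$ by a constant
factor.
A third assumption follows in Section~\ref{se:pieces}.

We work in exact arithmetic and, as usual, charge
$\mathcal{O}(ab\min\{a,b\})$ operations for a thin QR or singular value
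decomposition of an $a\times b$ matrix.
Clusters on the same level are disjoint, so (A2) gives a simple counting rule:
\begin{equation}\label{eq:budget}
  \parbox{0.82\textwidth}{$\mathcal{O}(|\hat t|k^2)$ operations per cluster
  $t$ and $\mathcal{O}((|\hat t|+|\hat s|)k^2)$ operations per block $(t,s)$
  add up to $\mathcal{O}(nk^2(p+1))$.}
\end{equation}

Two preparations fit into this budget.
First, for each leaf cluster $t$, we replace the basis matrices of $X$ and $Y$
by the identity and multiply the old matrices into the transfer and coupling
matrices of $t$.
The ranks remain bounded by $k$, and now (\ref{eq:vsw}) holds for \emph{all}
leaf blocks of $X$ and $Y$.
Second, we use the transfer matrices to form the basis matrices of all
clusters explicitly.

\section{Products of \texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}
\label{se:product}

\subsection{Telescoping the product}

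For $0\leq\ell\leq p$, \emph{layer} $\ell$ of a cluster tree consists of the
clusters of level $\ell$ and the leaves of smaller levels.
Each layer partitions the index set.
For $t$ in layer $\ell\geq1$, let $t^+$ be the cluster of layer $\ell-1$ that
contains it, i.e., its parent or $t$ itself.
By induction, a block $(t,s)$ of level $\ell$ consists of clusters of layer
$\ell$, and its parent is $(t^+,s^+)$.

For a cluster basis $V$, let $\bV_\ell$ be the block diagonal matrix of the
$V_t$ in layer $\ell$.
The bases are nested, so
\begin{equation}\label{eq:nested}
  \bV_{\ell-1}=\bV_\ell\bE_\ell,\qquad \bW_{\ell-1}=\bW_\ell\bF_\ell .
\end{equation}
Here block row $t$ of $\bE_\ell$ contains a single block, in column $t^+$:
the transfer matrix of $t$, or the identity if $t^+=t$.
The matrix $\bF_\ell$ is formed in the same way for $W$.

Let $X_\ell$ coincide with $X$ on the non-leaf blocks of level $\ell$ and
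vanish elsewhere, and let $X_{-1}:=X$.
Define $Y_\ell$ likewise.
All blocks of level $p$ are leaves, so $X_p=0$ and $Y_p=0$.
Passing from $\ell-1$ to $\ell$ removes exactly the leaf blocks of level
$\ell$, hence
\begin{equation}\label{eq:difference}
  X_{\ell-1}-X_\ell=\bV_{X,\ell}\bS_{X,\ell}\bW_{X,\ell}^*,\qquad
  Y_{\ell-1}-Y_\ell=\bV_{Y,\ell}\bS_{Y,\ell}\bW_{Y,\ell}^*,
\end{equation}
where $\bS_{X,\ell}$ and $\bS_{Y,\ell}$ contain the coupling matrices of these
leaves and are zero otherwise.

\begin{lemma}[Telescoping]\label{le:telescope}
For $0\leq\ell\leq p$ let
\begin{equation}\label{eq:recurrence}
\begin{aligned}
  \bA_\ell&:=\bA_{\ell-1}\bF_{Y,\ell}^*+(X_{\ell-1}\bV_{Y,\ell})\bS_{Y,\ell},\\
  \bB_\ell&:=\bB_{\ell-1}\bE_{X,\ell}^*+(Y_\ell^*\bW_{X,\ell})\bS_{X,\ell}^*,
\end{aligned}
\end{equation}
omitting the first summands for $\ell=0$. Then
\begin{equation}\label{eq:telescope}
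  Z=X_\ell Y_\ell+\bA_\ell\bW_{Y,\ell}^*+\bV_{X,\ell}\bB_\ell^*.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:difference}), we have
\begin{align*}
  X_{\ell-1}Y_{\ell-1}-X_\ell Y_\ell
  &=X_{\ell-1}(Y_{\ell-1}-Y_\ell)+(X_{\ell-1}-X_\ell)Y_\ell\\
  &=(X_{\ell-1}\bV_{Y,\ell}\bS_{Y,\ell})\bW_{Y,\ell}^*
    +\bV_{X,\ell}(Y_\ell^*\bW_{X,\ell}\bS_{X,\ell}^*)^*.
\end{align*}
For $\ell=0$ this is the claim.
For $\ell\geq1$, insert it into the claim for $\ell-1$ and use
(\ref{eq:nested}).
\end{proof}

\subsection{Exact blocks}
\label{se:pieces}

Call clusters $t\in\ctI$ and $r\in\ctK$ \emph{linked} in layer $\ell$ if there
is an $s$ such that $(t,s)\in\ctIJ$ and $(s,r)\in\ctJK$ are non-leaf blocks of
level $\ell$.
By (A2), a cluster is linked to at most $\Csp^2$ others in each layer.
If $t$ and $r$ in layer $\ell$ are not linked, $X_\ell Y_\ell$ vanishes on
$\hat t\times\hat r$, and (\ref{eq:telescope}) becomes
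\begin{equation}\label{eq:piece}
  Z|_{\hat t\times\hat r}
  =(\bA_\ell)_{tr}W_{Y,r}^*+V_{X,t}(\bB_\ell)_{rt}^*,
\end{equation}
where the subscripts select a block row and a block column.
This is a factorization with at most $2k$ columns, so we subdivide the product
until it applies.

\begin{definition}[Pieces]
We visit pairs of clusters layer by layer, starting with the pair of the
roots of $\ctI$ and $\ctK$.
If a pair visited in layer $\ell$ is linked or is a non-leaf block of level
$\ell$ in $\ctIK$, we subdivide it, i.e., we visit all $(t,r)$ in layer
$\ell+1$ for which $(t^+,r^+)$ is this pair.
Otherwise we call it a \emph{piece}.
\end{definition}

Nothing is subdivided in layer $p$, and all non-leaf blocks of $\ctIK$ are
subdivided.
Therefore every leaf of $\ctIK$ is a disjoint union of pieces.
A pair of leaf clusters can only be subdivided into itself, so an inadmissible
leaf consists of one piece.
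Our last assumption concerns the other leaves:
\begin{itemize}
\item[(A3)] Each admissible leaf of $\ctIK$ consists of at most $\Cpc\geq1$
  pieces.
\end{itemize}
This is the assumption of \cite[Section~5.1]{B24} that coarsening has to merge
only a bounded number of submatrices.
It plays the role of the idempotency constant of \cite{GH03}.

\begin{remark}[Standard admissibility]
The distance argument of \cite[Lemma~6]{B24} explains why (A3) holds in the
usual geometric setting.
Let the clusters have domains $\Omega_t$ that contain those of their children.
In all three block trees, let the condition
$\max\{\diam\Omega_t,\diam\Omega_s\}\leq2\eta\dist(\Omega_t,\Omega_s)$ hold
for admissible leaves and fail for non-leaf blocks, and let the clusters of
blocks of level $\ell$ have diameters in $[cq^\ell,Cq^\ell]$, where $c>0$ and
$0<q<1$.
If an admissible leaf $(t,r)$ of level $\ell$ contains a pair $(t',r')$ that
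is linked via $s$ in layer $j\geq\ell$, then
\begin{equation*}
  \frac{cq^\ell}{2\eta}\leq\dist(\Omega_t,\Omega_r)
  \leq\dist(\Omega_{t'},\Omega_s)+\diam\Omega_s+\dist(\Omega_s,\Omega_{r'})
  <\Bigl(1+\frac1\eta\Bigr)Cq^j.
\end{equation*}
Thus $j<\ell+m$ for any $m\in\mathbb{N}$ with $2(\eta+1)Cq^m\leq c$, and (A3)
holds with $\Cpc=\sigma^{2m}$.
\end{remark}

\begin{lemma}[Exact blocks]\label{le:blocks}
Assume (A1)--(A3).
In $\mathcal{O}(nk^2(p+1))$ operations we can compute, for all leaves $b$ of
$\ctIK$, an exact factorization of $Z|_b$ into two factors with at most
$2\Cpc k$ columns.
\end{lemma}

\begin{proof}
We first compute the bracketed matrices in (\ref{eq:recurrence}).
Starting from $X_p=0$ and descending in $\ell$, we alternate between
\begin{equation*}
  X_{\ell-1}\bV_{Y,\ell}
  =X_\ell\bV_{Y,\ell}+\bV_{X,\ell}\bS_{X,\ell}(\bW_{X,\ell}^*\bV_{Y,\ell}),
  \qquad
  X_{\ell-1}\bV_{Y,\ell-1}=(X_{\ell-1}\bV_{Y,\ell})\bE_{Y,\ell}.
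\end{equation*}
The non-zero submatrices of $X_{\ell-1}\bV_{Y,\ell}$ belong to blocks $(t,s)$
of level $\ell$ and have $|\hat t|$ rows and at most $k$ columns.
Each of these blocks costs $\mathcal{O}((|\hat t|+|\hat s|)k^2)$ operations,
so (\ref{eq:budget}) applies.
The same recurrence with $Y^*$ and $W_X$ in place of $X$ and $V_Y$ yields
$Y_\ell^*\bW_{X,\ell}$.

Next we evaluate (\ref{eq:recurrence}), but only at the visited pairs $(t,r)$.
The submatrix $(\bA_\ell)_{tr}$ is the restriction of
$(\bA_{\ell-1})_{t^+r^+}$ to $\hat t$ times one block of $\bF_{Y,\ell}^*$,
plus at most $\Csp$ products involving coupling matrices.
Since $(t^+,r^+)$ has been visited, this takes $\mathcal{O}(|\hat t|k^2)$
operations.
In the same way, $(\bB_\ell)_{rt}$ takes $\mathcal{O}(|\hat r|k^2)$.
A cluster occurs in at most $\sigma(\Csp+\Csp^2)$ visited pairs per layer, so
each layer costs $\mathcal{O}(nk^2)$.

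Now (\ref{eq:piece}) provides factors with at most $2k$ columns for every
piece.
For a leaf $b$, we extend the factors of its pieces by zero rows and place
them side by side.
\end{proof}

\subsection{Ranks of block rows}

A nested basis for $t$ has to serve the blocks of all ancestors of $t$.
Let $\mathcal{R}_t$ be the set of admissible leaves $(u,r)$ of $\ctIK$ in which
$u$ is $t$ or an ancestor of $t$, and let $\mathcal{F}_t\subseteq\Kdx$ be the
union of the corresponding sets $\hat r$.

\begin{lemma}[Block rows]\label{le:rank}
Assume (A1)--(A3).
For all $t\in\ctI$, the rank of $Z|_{\hat t\times\mathcal{F}_t}$ is at most
$\Crk k$, where $\Crk:=1+\Csp+2\Cpc\Csp^2$.
\end{lemma}

\begin{proof}
A leaf cluster has at most $k$ indices, so let $t$ be a non-leaf cluster of
level $\ell$.
The blocks in $\mathcal{R}_t$ then have levels at most $\ell$, and
$\mathcal{F}_t$ is a union of clusters $r$ of layer $\ell$.

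At most $\Csp^2$ of these are linked to $t$.
For each of them, $\hat t\times\hat r$ lies in an admissible leaf and
contributes at most $2\Cpc k$ to the rank by Lemma~\ref{le:blocks}.

For all the others, $Z$ coincides on $\hat t\times\hat r$ with
\begin{equation*}
  Z-X_\ell Y_\ell=(X-X_\ell)Y+X_\ell(Y-Y_\ell).
\end{equation*}
By (\ref{eq:difference}) and (\ref{eq:nested}), the ranges of $X-X_\ell$ and
$Y-Y_\ell$ lie in those of $\bV_{X,\ell}$ and $\bV_{Y,\ell}$, respectively.
The columns in question are therefore spanned by the columns of $V_{X,t}$ and
of $X|_{\hat t\times\hat s}V_{Y,s}$ for the non-leaf blocks $(t,s)$.
There are at most $(1+\Csp)k$ of these.
\end{proof}

\section{Adaptive bases}
\label{se:bases}

We describe the new row basis.
All assumptions are invariant under transposition, so the column basis is
obtained by applying the same construction to $Z^*=Y^*X^*$.

\subsection{Construction}

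Let $b=(t,r)$ be an admissible leaf of $\ctIK$ with $Z|_b\neq0$.
QR decompositions of the two factors from Lemma~\ref{le:blocks} and a small
singular value decomposition yield a thin singular value decomposition of
$Z|_b$ in $\mathcal{O}((|\hat t|+|\hat r|)k^2)$ operations.
We write it as
\begin{equation}\label{eq:condensed}
  Z|_b=\|Z|_b\|_2\,N_bU_b^*,\qquad U_b^*U_b=I,
\end{equation}
where $N_b$ has at most $2\Cpc k$ columns.
Let $N_t$ consist of the matrices $N_b$ of all such leaves with row cluster
$t$, placed side by side.
Matrices without columns are permitted.

We fix a threshold $\delta\geq0$ and call the procedure in
Figure~\ref{fi:basis} for the root, with an empty matrix $M$.

\begin{figure}[ht]
\begin{quotation}
\begin{tabbing}
\textbf{procedure} basis($t$, $M$);\\
\quad\= $M_t\gets\begin{pmatrix}M&N_t\end{pmatrix}$;\\
\> $Q_t\gets$ right singular vectors of $M_t$ for the singular values
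   $>\delta$;\\
\> $L_t\gets M_tQ_t$;\\
\> \textbf{for} $t'\in\chil(t)$ \textbf{do}
   basis($t'$, $\sqrt{2\sigma}\,L_t|_{\hat t'}$);\\
\> $D_t\gets\diag(V_{t'}V_{t'}^*:t'\in\chil(t))$, or $D_t\gets I$ if $t$ is a
   leaf;\\
\> $V_t\gets$ orthonormal basis of the range of $D_tL_t$
\end{tabbing}
\end{quotation}
\caption{Truncating on the way down and projecting on the way up.
  The matrix $D_t$ is only applied, never formed.}
\label{fi:basis}
\end{figure}

The range of $V_t$ lies in that of the projection $D_t$.
Hence $V_t|_{\hat t'}=V_{t'}E_{t'}$ holds with
$E_{t'}:=V_{t'}^*V_t|_{\hat t'}$, and $V$ is an isometric cluster basis.

\subsection{Error control}

We use the inequality
\begin{equation}\label{eq:pythagoras}
  \|A+B\|_2^2\leq\|A\|_2^2+\|B\|_2^2
  \qquad\text{if } AB^*=0 \text{ or } A^*B=0,
\end{equation}
which follows by expanding $(A+B)(A+B)^*$ or $(A+B)^*(A+B)$.

\begin{lemma}[Error]\label{le:error}
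We have $\|(I-V_tV_t^*)M_t\|_2^2\leq2\delta^2$ for all $t\in\ctI$.
\end{lemma}

\begin{proof}
We use induction, starting at the leaves.
The columns of $D_tL_tQ_t^*$ lie in the range of $V_t$, and the orthogonal
projection gives the best approximation from this range, so
\begin{align*}
  \|(I-V_tV_t^*)M_t\|_2^2
  &\leq\|M_t-D_tL_tQ_t^*\|_2^2\\
  &=\|M_t(I-Q_tQ_t^*)+(I-D_t)L_tQ_t^*\|_2^2
  \leq\delta^2+\|(I-D_t)L_t\|_2^2
\end{align*}
by (\ref{eq:pythagoras}) and the choice of $Q_t$.
For a leaf, the last term vanishes.
Otherwise $\sqrt{2\sigma}\,L_t|_{\hat t'}$ consists of columns of $M_{t'}$ for
each child $t'$, and (\ref{eq:pythagoras}) and the induction hypothesis give
\begin{equation*}
  \|(I-D_t)L_t\|_2^2
  \leq\sum_{t'\in\chil(t)}\|(I-V_{t'}V_{t'}^*)L_t|_{\hat t'}\|_2^2
  \leq\sigma\,\frac{2\delta^2}{2\sigma}=\delta^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Ranks and complexity}

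The ranks adapt to the singular values of the \emph{weighted block row} $G_t$
of the exact product.
This matrix is only needed in the analysis.
It consists of the submatrices
\begin{equation*}
  (2\sigma)^{(\level(t)-\level(u))/2}\,
  \frac{Z|_{\hat t\times\hat r}}{\|Z|_{\hat u\times\hat r}\|_2}
  \qquad\text{for } (u,r)\in\mathcal{R}_t
  \text{ with } Z|_{\hat u\times\hat r}\neq0,
\end{equation*}
placed side by side.
The weights are those of \cite[Section~5.3]{B24} for $\theta=1/(2\sigma)$.

\begin{lemma}[Ranks]\label{le:adaptive}
Assume (A1)--(A3), and let $\kappa_t$ be the number of singular values of
$G_t$ greater than $\delta$.
Then $L_t$ and $V_t$ have at most $\kappa_t$ columns, and
$\kappa_t\leq\Crk k$.
\end{lemma}

\begin{proof}
By (\ref{eq:condensed}), we have $M_tM_t^*=N_tN_t^*=G_tG_t^*$ at the root.
For $t'\in\chil(t)$, we have
\begin{align*}
  M_{t'}M_{t'}^*&=2\sigma\,(L_tL_t^*)|_{\hat t'\times\hat t'}+N_{t'}N_{t'}^*,&
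  G_{t'}G_{t'}^*&=2\sigma\,(G_tG_t^*)|_{\hat t'\times\hat t'}+N_{t'}N_{t'}^*.
\end{align*}
Since $L_tL_t^*\preceq M_tM_t^*$ in the order of positive semidefinite
matrices, induction yields $M_tM_t^*\preceq G_tG_t^*$ for all $t$.
By the min-max principle, at most $\kappa_t$ singular values of $M_t$ exceed
$\delta$.
The columns of $G_t$ are multiples of columns of
$Z|_{\hat t\times\mathcal{F}_t}$, so Lemma~\ref{le:rank} bounds $\kappa_t$.
\end{proof}

\begin{theorem}[Multiplication with block-relative error control]
\label{th:main}
Let $X$ and $Y$ be $\mathcal{H}^2$-matrices for $\ctIJ$ and $\ctJK$, let
$\ctIK$ be a prescribed block tree, and assume (A1)--(A3).
For every $\epsilon\geq0$, we can compute an $\mathcal{H}^2$-matrix
$\widetilde Z$ for $\ctIK$ with isometric cluster bases that coincides with
$XY$ on the inadmissible leaves and satisfies
\begin{equation*}
  \|(XY)|_b-\widetilde Z|_b\|_2\leq\epsilon\,\|(XY)|_b\|_2
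  \qquad\text{for all admissible leaves } b.
\end{equation*}
The rank of its row basis at $t$ is at most the number of singular values of
$G_t$ greater than $\epsilon/2$, and at most $\Crk k$.
The analogous bounds hold for the column basis.

The computation takes $\mathcal{O}(nk^2(p+1))$ operations, with a constant
depending only on $\sigma$, $\Csp$ and $\Cpc$.
For trees of depth $p=\mathcal{O}(\log n)$, this is
$\mathcal{O}(nk^2\log n)$.
\end{theorem}

\begin{proof}
We compute the exact blocks by Lemma~\ref{le:blocks} and multiply out the
factors of the inadmissible leaves.
With $\delta:=\epsilon/2$, we construct the row basis $V$ from $Z$ and the
column basis $W$ from $Z^*$.
For each admissible leaf $b=(t,r)$, we take the coupling matrix
$S_{tr}:=V_t^*Z|_bW_r$.
The rank bounds are those of Lemma~\ref{le:adaptive}.

If $Z|_b=0$, the block is reproduced exactly.
Otherwise $N_b$ consists of columns of $M_t$, so (\ref{eq:condensed}) and
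Lemma~\ref{le:error} give
$\|(I-V_tV_t^*)Z|_b\|_2^2\leq2\delta^2\|Z|_b\|_2^2$.
The same bound holds for $\|Z|_b(I-W_rW_r^*)\|_2^2$.
By (\ref{eq:pythagoras}), we conclude
\begin{align*}
  \|Z|_b-V_tS_{tr}W_r^*\|_2^2
  &=\|(I-V_tV_t^*)Z|_b+V_tV_t^*Z|_b(I-W_rW_r^*)\|_2^2\\
  &\leq4\delta^2\|Z|_b\|_2^2=\epsilon^2\|Z|_b\|_2^2.
\end{align*}

It remains to count operations.
By Lemma~\ref{le:adaptive} and (A2), the matrix $M_t$ has at most
$(\Crk+2\Cpc\Csp)k$ columns.
Its singular value decomposition and the computation of $L_t$, $D_tL_t$,
$V_t$ and the transfer matrices of the children therefore take
$\mathcal{O}(|\hat t|k^2)$ operations.
Given the factors of $Z|_b$, the decomposition (\ref{eq:condensed}), the
coupling matrix, and the explicit form of an inadmissible leaf each take
$\mathcal{O}((|\hat t|+|\hat r|)k^2)$ operations.
Now (\ref{eq:budget}) and Lemma~\ref{le:blocks} complete the proof.
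\end{proof}

The error estimate itself holds for any prescribed block tree, since (A2) and
(A3) only serve to bound ranks and work.
The truncation in Figure~\ref{fi:basis} is the only approximation in the
algorithm, and for $\epsilon=0$ the theorem returns the exact product.

The simplification concerns the algorithm and its proof.
We have not carried out numerical experiments, and in practice the basis trees
and intermediate truncations of \cite{B24} may well lead to smaller constants.

\begin{thebibliography}{99}

\bibitem{B06}
S.~B\"orm.
$\mathcal{H}^2$-matrix arithmetics in linear complexity.
\emph{Computing}, 77:1--28, 2006.

\bibitem{B10}
S.~B\"orm.
\emph{Efficient Numerical Methods for Non-local Operators:
$\mathcal{H}^2$-Matrix Compression, Algorithms and Analysis}.
EMS Tracts in Mathematics 14, 2010.

\bibitem{B23}
S.~B\"orm.
Adaptive fast multiplication of $\mathcal{H}^2$-matrices.
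arXiv:2309.09061, 2023.

\bibitem{B24}
S.~B\"orm.
Adaptive multiplication of $\mathcal{H}^2$-matrices with block-relative error
control.
arXiv:2403.01566, 2024.

\bibitem{BH02}
S.~B\"orm and W.~Hackbusch.
Data-sparse approximation by adaptive $\mathcal{H}^2$-matrices.
\emph{Computing}, 69:1--35, 2002.

\bibitem{BH23}
S.~B\"orm and J.~Henningsen.
Memory-efficient compression of $\mathcal{DH}^2$-matrices for high-frequency
problems.
arXiv:2310.00111, 2023.

\bibitem{BR14}
S.~B\"orm and K.~Reimer.
Efficient arithmetic operations for rank-structured matrices based on
hierarchical low-rank updates.
arXiv:1402.5056, 2014.

\bibitem{DHM18}
J.~D\"olz, H.~Harbrecht, and M.~D. Multerer.
On the best approximation of the hierarchical matrix product.
arXiv:1805.08998, 2018.

\bibitem{G10}
L.~Grasedyck.
Hierarchical singular value decomposition of tensors.
\emph{SIAM J. Matrix Anal. Appl.}, 31:2029--2054, 2010.

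\bibitem{GH03}
L.~Grasedyck and W.~Hackbusch.
Construction and arithmetics of $\mathcal{H}$-matrices.
\emph{Computing}, 70:295--334, 2003.

\bibitem{GR87}
L.~Greengard and V.~Rokhlin.
A fast algorithm for particle simulations.
\emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{H99}
W.~Hackbusch.
A sparse matrix arithmetic based on $\mathcal{H}$-matrices. Part~I.
\emph{Computing}, 62:89--108, 1999.

\bibitem{HKS00}
W.~Hackbusch, B.~N. Khoromskij, and S.~A. Sauter.
On $\mathcal{H}^2$-matrices.
In \emph{Lectures on Applied Mathematics}, pages 9--29. Springer, 2000.

\bibitem{MJ19}
M.~Ma and D.~Jiao.
Accuracy controlled structure-preserving $\mathcal{H}^2$-matrix-matrix product
in linear complexity with change of cluster bases.
arXiv:1908.05218, 2019.

\bibitem{X12}
J.~Xia.
On the complexity of some hierarchical structured matrix algorithms.
\emph{SIAM J. Matrix Anal. Appl.}, 33:388--410, 2012.

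\bibitem{Y26}
A.~Yesypenko.
Quasi-optimal randomized recovery of $\mathcal{H}^2$ matrices.
arXiv:2610.04574, 2026.

\end{thebibliography}

\end{document}
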